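\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{natbib}
\usepackage{enumerate}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lip}{\mathcal{L}_M}
\newcommand{\Old}{\mathcal{O}}
\newcommand{\wt}{\widetilde}
\newcommand{\convp}{\xrightarrow{\mathbb{P}_{s_0}}}
\allowdisplaybreaks

\begin{document}

\title[A nowhere consistent posterior]{A nowhere consistent posterior for the dispersion coefficient, and the Lipschitz threshold for Doob's theorem in probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Bayesian estimation of a deterministic dispersion coefficient with values in $[\kappa,\K]\subset(0,\infty)$ from observations at the times $i/n$, using a prior that does not depend on $n$. Let $\omega(h)\le h\log(e/h)$ be any modulus of continuity with $\omega(h)/h\to\infty$ as $h\to0$. On the class of differentiable coefficients with modulus $O(\omega)$, the constants $\kappa$ and $\K$ excepted, we construct a prior that satisfies the prior mass condition of Gugushvili and Spreij at every point and whose posterior is $L_2$-consistent at no point. The example is sharp: for any prior, at prior-almost every Lipschitz coefficient, the posterior contracts in probability at the $L_2$-rate $o(n^{-1/3})$.
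\end{abstract}

\maketitle

\section{Introduction}
\label{intro}

Let $W$ be a Brownian motion and let $X$ solve
\begin{equation}
\label{sde}
dX_t=s(t)\,dW_t,\qquad X_0=0,\qquad t\in[0,1].
\end{equation}
The dispersion coefficient $s$ is non-random, with values in a known interval $[\kappa,\K]$, where $0<\kappa<\K<\infty$. We write $\PP_s$ for the law of $X$ and $s_0$ for the true coefficient, and we always put $\sigma=s^2$ and $\sigma_0=s_0^2$.

The process is recorded at $t_{i,n}=i/n$, $i=0,\ldots,n$. Set
\[
T_i=n(X_{t_{i,n}}-X_{t_{i-1,n}})^2,\qquad v_i=v_i(\sigma)=n\int_{t_{i-1,n}}^{t_{i,n}}\sigma(u)\,du.
\]
We call the $v_i$ the cell averages of $\sigma$ at sample size $n$. Under $\PP_s$ we have $T_i=v_i\xi_i^2$ with independent standard normal $\xi_i$. The likelihood, up to a constant, and the posterior for a prior $\Pi$ are
\[
L_n(\sigma)=\prod_{i=1}^n v_i^{-1/2}e^{-T_i/(2v_i)},\qquad
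\Pi_n(\mathcal S)=\frac{\int_{\mathcal S}L_n(s^2)\,\Pi(ds)}{\int L_n(s^2)\,\Pi(ds)}.
\]
Let $U_{s_0,\varepsilon}$ and $V_{s_0,\varepsilon}$ be the open balls of radius $\varepsilon$ around $s_0$ in the $L_2$-norm and the $L_\infty$-norm, respectively. The posterior contracts at $s_0$ at rate $\varepsilon_n$ if $\Pi_n(U^c_{s_0,\varepsilon_n})\convp0$. It is consistent at $s_0$ if this holds for every constant sequence $\varepsilon_n=\varepsilon>0$.

Consistency in this model was proved by \citet{gs14}. The following rate theorem is due to \citet{gs16}. Suppose that $s_0$ belongs to, and $\Pi$ is concentrated on, the class of differentiable coefficients with $\|s'\|_\infty\le M$. If
\begin{equation}
\label{mass}
\Pi(V_{s_0,\wt\varepsilon_n})\gtrsim e^{-\overline Cn\wt\varepsilon_n^2},\qquad \wt\varepsilon_n=n^{-1/3}\log n,
\end{equation}
for some $\overline C>0$, then the posterior contracts at a multiple of $\wt\varepsilon_n$. Later \citet{gmss} obtained the rate $n^{-\lambda/(2\lambda+1)}$, up to an arbitrarily slowly diverging factor, for H\"older coefficients of any order $\lambda\le1$. They use a particular histogram prior that changes with $n$. This suggests that the bound on $s'$ is a convenience, and that without it a fixed prior satisfying \eqref{mass} should at least be consistent at most points.

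The classical theory suggests the same. By the theorem of \citet{doob}, in an identifiable i.i.d.\ model every prior is consistent at almost all of its own points; see \citet{miller}. The known i.i.d.\ examples of inconsistency, such as those of \citet{freedman} and \citet{bsw}, therefore concern null sets of the prior. Doob's proof, however, uses martingale convergence, and the grids $\{i/n\}$ are not nested.

We show that this matters as soon as the Lipschitz property is lost. Under any weakening of it, however slight, condition \eqref{mass} can hold at every point of the model while the posterior is consistent at none. On the other hand, at almost every Lipschitz point of an arbitrary prior the posterior contracts faster than $n^{-1/3}$. For that conclusion one needs neither \eqref{mass} nor any control of the roughness of the other coefficients charged by the prior.

Section~\ref{result} states the two theorems, and Section~\ref{discussion} comments on them. They are proved in Sections~\ref{proof1} and~\ref{proof2}, with the help of five lemmas collected in the Appendix.

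We write $a\lesssim b$ or $a=O(b)$ for an inequality up to a constant factor, and $a\asymp b$ if $a\lesssim b\lesssim a$. The norms $\|\cdot\|_p$ and the inner product $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure on $[0,1]$.

\section{Main theorems}
\label{result}

We use three classes of coefficients.

\begin{defin}
\label{classes}
Let $\mathcal Y$ be the set of all measurable $s:[0,1]\to[\kappa,\K]$, with the $L_2$-metric. Let $\Lip\subset\mathcal Y$ consist of the functions with Lipschitz constant at most $M$. For a non-decreasing $\omega:[0,1]\to[0,\infty)$, let $\mathcal X_\omega\subset\mathcal Y$ consist of the everywhere differentiable functions $s$, other than the constants $\kappa$ and $\K$, such that $|s(x)-s(y)|\le C_s\,\omega(|x-y|)$ for some $C_s<\infty$ and all $x,y$.
\end{defin}

\begin{thm}
\label{negative}
Suppose that $\omega(h)/h\to\infty$ as $h\downarrow0$ and that $\omega(h)\le h\log(e/h)$. There is a prior $\Pi$ concentrated on $\mathcal X_\omega$ such that, for every $s_0\in\mathcal X_\omega$,
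\begin{enumerate}[(a)]
\item condition \eqref{mass} holds;
\item there are $\varepsilon>0$ and non-random sample sizes $n_k\to\infty$, both depending on $s_0$, for which
\[
\Pi_{n_k}(U_{s_0,\varepsilon})\convp0.
\]
\end{enumerate}
\end{thm}

\begin{thm}
\label{positive}
Let $\Pi$ be any Borel probability measure on $\mathcal Y$. For every Lipschitz $s_0$ outside a $\Pi$-null set, and for every $c>0$,
\[
\Pi_n\bigl(U^c_{s_0,cn^{-1/3}}\bigr)\convp0.
\]
\end{thm}

\begin{rem}
A larger modulus $\omega$ can be replaced by $\min\{\omega(h),h\log(e/h)\}$ in Theorem~\ref{negative}. Thus the statement that every prior on $\mathcal X_\omega$ is consistent almost everywhere is false whenever $\omega(h)/h\to\infty$. By Theorem~\ref{positive} it is true for $\omega(h)=h$. \qed
\end{rem}

\begin{rem}
The null set in Theorem~\ref{positive} cannot be removed by assuming \eqref{mass}, as the smooth points $s_0$ in Theorem~\ref{negative} show. The rate in Theorem~\ref{positive} is not uniform in $s_0$, so it does not conflict with the minimax rate $n^{-1/3}$. See \citet{blz} for this kind of superefficiency. \qed
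\end{rem}

\section{Discussion}
\label{discussion}

\citet{choi} give a fixed design example in which Doob's theorem fails because the laws of the infinite sample lack the required orthogonality. Theorem~\ref{negative} has a different cause, since the path of $X$ determines $s$ through its quadratic variation. The linear interpolants of the samples converge uniformly to the path. Hence, if $s$ is drawn from a prior, it is a limit in probability of functions of the $n$th sample, and every posterior is consistent on average over its prior. Theorem~\ref{negative} shows that this need not yield consistency at a single point. In particular, the passage from prior-averaged tests to almost everywhere consistency, as in Theorem~2.4 of the preprint of \citet{kleijn}, does not extend to these experiments.

The position of the threshold has a simple heuristic explanation. The likelihood sees the primitive of $\sigma$ only on the grid. Changing the primitive by $O(1/n)$ near the grid points costs only a bounded change of $\sigma$. One coefficient can therefore imitate different coefficients at neighbouring sample sizes, provided their primitives differ by $O(1/n)$. For the data to tell the imitated coefficients apart, their differences must be large compared with $n^{-1/2}$. The differences must then oscillate at a frequency large compared with $n^{1/2}$. This requires large slopes, but the slopes may grow arbitrarily slowly with $n$.

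Covering a space by many events, each of which is cheap to arrange, is also the idea behind the divergent martingale with a directed index set of \citet{dieudonne}. Our proof of Theorem~\ref{positive} compares \eqref{sde} with a nested Gaussian experiment to which Doob's argument applies. The main step shows that the expected logarithms of the marginal likelihoods can be compared up to a bounded error. It uses the interpolation method familiar from \citet{guerra}, after a localisation by quadratic statistics of the kind studied in \citet{ingster}.

\section{Proof of Theorem \ref{negative}}
\label{proof1}

We construct the law of $\sigma=s^2$. Call a function \emph{regular} if it is infinitely differentiable, takes values in $(\kappa^2,\K^2)$, and is constant near zero. Put
\[
d(\sigma)=\bigl\|\min(\sigma-\kappa^2,\K^2-\sigma)\bigr\|_2.
\]
This functional is $1$-Lipschitz in $L_2$, and $d(\sigma_0)>0$ for $s_0\in\mathcal X_\omega$.

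For $r\ge1$ let $\mathcal C_r$ be the set of $\sigma:[0,1]\to[\kappa^2,\K^2]$ with $|\sigma(x)-\sigma(y)|\le r\omega(|x-y|)$. Such a function varies by at most $2^{-r}/10$ over intervals of length $c\,2^{-r}r^{-2}$, for a small absolute constant $c$. Rounding its values on a grid of that mesh, and then smoothing, gives a $2^{-r}$-net $\mathcal N_r$ for $\mathcal C_r$ in the $L_\infty$-norm that consists of regular functions and satisfies
\begin{equation}
\label{entropy}
\log|\mathcal N_r|\lesssim r^22^r.
\end{equation}

\subsection*{The construction}
A \emph{particle} is a regular function $b$ together with a weight $p_b>0$ and a positive tolerance. Different particles may carry the same function. Initially there is one particle for every $r\ge1$ and $b\in\mathcal N_r$, with weight $2^{-r}/|\mathcal N_r|$ and tolerance $2^{-r}$.

At stage $k=1,2,\ldots$ put $R=4^k$ and make the following choices in order. Choose a finite set $\Old$ of particles such that the others have total weight at most $4^{-k}$. Choose $\ell=\ell_k\le1/(4R)$ so small that all members of $\Old$ are constant on $[0,3\ell]$. For $k>1$ require also that $3\ell<\ell_{k-1}$ and that $3\ell<1/n$ for every sample size $n$ used at an earlier stage. Choose a smooth $\chi$ supported in $[\ell,2\ell]$ with $\|\chi\|_2=1$, and let $\Lambda$ be the constant from Lemma~\ref{selection}. Define
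\[
G(x)=\frac{\theta}{N}\,\chi(x)\sin\Bigl(\frac{\sqrt{2\Lambda N}}{\theta}\,x\Bigr),\qquad g=g_k=G'.
\]
Here $\theta>0$ is so small that, for the functions $H$ of Lemma~\ref{alias}(a), $b+H'$ is regular for every $b\in\Old$. Since $N\|G\|_\infty\le\theta\|\chi\|_\infty$, this choice does not depend on the integer $N$.

As $N\to\infty$ with everything else fixed,
\begin{equation}
\label{gsize}
\|g\|_\infty=O(N^{-1/2}),\qquad\|g'\|_\infty=O(1),\qquad N\|g\|_2^2\to\Lambda.
\end{equation}
Take $N\ge R$ so large that Lemma~\ref{selection} applies, that $b+jg$ is regular for $b\in\Old$ and $1\le j\le R$, that $R\|g\|_\infty$ is less than every tolerance in $\Old$, and that
\begin{equation}
\label{gmod}
R\|g\|_\infty\le\ell^2,\qquad R|g(x)-g(y)|\le2^{-k}\omega(|x-y|).
\end{equation}
The last requirement can be met because $|g(x)-g(y)|=O(\min\{|x-y|,N^{-1/2}\})$ and $\omega(h)/h\to\infty$.

The sample sizes used at stage $k$ are $N+1,\ldots,N+R-1$. We now update the particles.
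\begin{enumerate}[(i)]
\item Replace each $b\in\Old$ by the $R$ \emph{children} $b+jg$, $1\le j\le R$. Each has weight $p_b/R$ and the tolerance of $b$.
\item For each $b\in\Old$ add two \emph{decoys}, each of weight $2^{-k}p_b$. For every $1\le j<R$, at sample size $N+j$ the first has the cell averages of $b+jg$ and the second those of $b+(j+1)g$.
\item Keep each $b\notin\Old$, and add a decoy of weight $2^kp_b$ that has the cell averages of $b$ at all sample sizes of this stage.
\end{enumerate}
By Lemma~\ref{alias} the decoys exist and can be taken regular with $d\le1/k$. We give them tolerance one. Stage $k$ changes the total weight from $m$ to at most $(1+2^{1-k})m+2^{-k}$, so the total weight stays bounded.

To draw from $\Pi$, select an initial particle or a decoy $b$ with probability proportional to its weight at creation. Follow its line of descent, taking a uniformly chosen child at each splitting. Decoys start new lines and do not count as descendants. The line has a limit
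\[
\sigma=b+\sum_kj_kg_k,\qquad 0\le j_k\le4^k,
\]
and we set $s=\sqrt\sigma$.

\begin{proof}[Proof of Theorem \ref{negative}]
The $g_k$ have disjoint supports that accumulate only at zero. So $\sigma$ takes values in $(\kappa^2,\K^2)$ and is smooth on $(0,1]$. By \eqref{gmod} it has modulus $O(\omega)$ and satisfies $|\sigma(x)-b(x)|\le x^2$, so it is differentiable at zero as well. Hence $s\in\mathcal X_\omega$.

Fix $s_0\in\mathcal X_\omega$. Then $\sigma_0\in\mathcal C_r$ for all large $r$. By disjointness of the supports, the descendants of an initial particle stay within its tolerance. Therefore
\[
\Pi(\|\sigma-\sigma_0\|_\infty\le2^{1-r})\gtrsim2^{-r}/|\mathcal N_r|.
\]
Take the least $r$ with $2^{-r}<\kappa\wt\varepsilon_n$. Then $r^22^r\asymp n^{1/3}\log n=o(n\wt\varepsilon_n^2)$, and (a) follows from \eqref{entropy}.

For (b), let $k$ be so large that $\sigma_0\in\mathcal C_k$, and let $n=n_k=N+j_0$ be given by Lemma~\ref{selection}. Each $g_{k'}$ with $k'>k$ has integral zero and is supported in $[0,1/n]$. Hence later splittings do not change $L_n$.

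Let $Z_1$ be the contribution to $\int L_n\,d\Pi$ of the lines started before stage $k$, and let $Z_2$ be that of the lines started at stage $k$. Write $B_b=L_n(b+j_0g)+L_n(b+(j_0+1)g)$. Omitting a common normalising factor, we have with probability at least $1-2^{-k}$
\[
Z_1\le2\sum_{b\notin\Old}p_bL_n(b)+\frac{2}{4^k}\sum_{b\in\Old}p_bB_b,\qquad
Z_2=2^k\sum_{b\notin\Old}p_bL_n(b)+\frac1{2^k}\sum_{b\in\Old}p_bB_b.
\]
On this event the lines started before stage $k$ have posterior mass at most $Z_1/Z_2\le2^{1-k}$. Every other line ends in a function with $d(\sigma)\le1/k+\ell_k^2$. For large $k$ these functions lie outside $U_{s_0,\varepsilon}$, where $\varepsilon=d(\sigma_0)/(4\K)$. This proves (b).
\end{proof}

\section{Proof of Theorem \ref{positive}}
\label{proof2}

Fix $M$ and let $s_0\in\Lip$. In this section and in Lemmas~\ref{local}--\ref{comparison}, constants depend only on $\kappa$, $\K$ and $M$, and $n$ is large in terms of these numbers. We write $\Delta=\sigma-\sigma_0$.

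\subsection*{Localisation}
The letter $I$ denotes a power of two. We identify $\mathbb R^I$ with the step functions on $I$ equal subintervals of $[0,1]$, and let $P_I$ be the operator of averaging over these subintervals. For $x\in\mathbb R^n$ let $A_Ix\in\mathbb R^I$ be the vector of averages of the $x_i$ over the blocks
\[
\{i:\lfloor(k-1)n/I\rfloor<i\le\lfloor kn/I\rfloor\},\qquad k=1,\ldots,I.
\]
Let $J_0$, $J_1$ and $J=J(n)$ be the least powers of two not smaller than $n^{1/3}$, $n^{2/5}$ and $n^{1/2}$. For $I=J$, denote the blocks by $B_k$ and their sizes by $m_k\asymp\sqrt n$, and define $a=a(s)\in\mathbb R^J$ by
\[
a_k=\frac1{m_k}\sum_{i\in B_k}\bigl(v_i-(A_Jv)_k\bigr)^2.
\]
Let $\G_n(s_0)$ be the set of $s\in\mathcal Y$ such that
\begin{equation}
\label{Gn}
\begin{gathered}
\|P_{J_1}\Delta\|_4+\|P_J\Delta\|_{8/3}\le C_0n^{-1/3},\qquad\|P_J\Delta\|_4\le C_0n^{-3/10},\\
\|P_J\Delta\|_\infty\le C_0n^{-1/4}\sqrt{\log n},\qquad\|a\|_1\le C_0n^{-0.49},\qquad\|a\|_\infty\le C_0n^{-0.24}.
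\end{gathered}
\end{equation}
The constant $C_0$ is taken large enough for the proofs of Lemmas~\ref{local} and~\ref{gauss}.

\subsection*{A nested experiment}
We attach to each $s\in\mathcal Y$ a signal $F(s)$ that depends neither on $n$ nor on $s_0$. For $s\in\Lip$ put $\wt\sigma=\sigma$ and $F(s)=\log\sigma$. For $s\notin\Lip$ let $N=N(s)$ be the largest $n$ such that $s\in\bigcup_{s_1\in\Lip}\G_n(s_1)$, with $N=1$ if there is none. Since $\Lip$ is compact, these unions are closed, so $N$ is measurable. Compactness and the convergence $P_I\sigma\to\sigma$ also show that $N$ is finite. Put
\[
\wt\sigma=P_{J(N)}\sigma,\qquad F(s)=\log\wt\sigma+N^{-1}1_{[0,1/3]}.
\]
The jump at $1/3$ ensures that $F(s)\notin F(\Lip)$.

Every $s\in\G_n(s_0)$ satisfies $F(s)=\log\wt\sigma+O(1/n)$ and
\begin{equation}
\label{surrogate}
P_J\wt\sigma=P_J\sigma,\qquad\|\wt\sigma-\sigma_0\|_{8/3}\lesssim n^{-1/3},\qquad\|\wt\sigma-\sigma_0\|_4\lesssim n^{-3/10}.
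\end{equation}
For $s\in\Lip$ this holds because $\|\Delta-P_J\Delta\|_\infty\lesssim n^{-1/2}$. Otherwise $s\in\G_N(s_1)$ with $N\ge n$ and $s_1\in\Lip$. The two norm bounds then hold for $\wt\sigma-s_1^2$. They follow for $P_J(s_1^2-\sigma_0)=P_J\Delta-P_J(\wt\sigma-s_1^2)$, and hence for the Lipschitz function $s_1^2-\sigma_0$. This gives \eqref{surrogate}.

In the auxiliary experiment one observes at time $n$
\begin{equation}
\label{aux}
\int_0^{k/J}F(s)(u)\,du+\sqrt{\frac2n}\,\wt W_{k/J}+\sqrt{\frac2{nJ}}\,\epsilon_k,\qquad k=0,\ldots,J.
\end{equation}
Here $\wt W$ is a Brownian motion, $\epsilon_0=\epsilon_J=0$, and the other $\epsilon_k$ are standard normal, independent of each other and of $\wt W$. The observation at time $n$ can be produced from that at time $n+1$ by deleting coordinates and adding independent noise whose law does not depend on $s$. We realise the whole sequence in this way on one probability space. Then the $n$th observation is sufficient for the first $n$.

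Taking differences in \eqref{aux} and multiplying by $J$ gives the equivalent observation
\[
\wt Y_n\sim\wt\PP_s=N\Bigl(P_JF(s),\frac{2J}n(1+D)\Bigr),
\]
where $D$ is the symmetric matrix with $x^TDx=\sum_{k<J}(x_{k+1}-x_k)^2$.

Finally, put $\beta=A_Jv(\sigma_0)$, and let $\overline\PP$ be the law of $T$ under which $T_i=\beta_k\xi_i^2$ for $i\in B_k$. For a finite measure $\pi$ on $\mathcal Y$ define
\[
Z(\pi)=\int\frac{d\PP_s}{d\overline\PP}(T)\,\pi(ds),\qquad
\wt Z(\pi)=\int\frac{d\wt\PP_s}{d\wt\PP_{s_0}}(\wt Y_n)\,\pi(ds),
\]
where the densities are those of $T$ and of $\wt Y_n$. Set $\Phi(\pi)=\overline\EE\log Z(\pi)$ and $\wt\Phi(\pi)=\wt\EE_{s_0}\log\wt Z(\pi)$.

\begin{proof}[Proof of Theorem \ref{positive}]
We first show that, for every Borel set $\mathcal A\subset\Lip$,
\begin{equation}
\label{doobA}
\Pi_n(\mathcal A)\convp1\quad\text{for $\Pi$-almost every }s_0\in\mathcal A.
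\end{equation}
We may assume that $\Pi(\mathcal A)>0$. Let $\mu$ and $\nu$ be the restrictions of $\Pi$ to $\mathcal A$ and $\mathcal Y\setminus\mathcal A$, and let $\mu_n$ and $\nu_n$ be their restrictions to $\G_n(s_0)$. Take $s_0\in\mathcal A$ outside the null sets of Lemmas~\ref{local} and~\ref{gauss}.

For $Q>0$, apply part (a) of Lemma~\ref{comparison} to $\mu_n+Q\nu_n$ and part (b) to $\mu_n$. Together with Lemma~\ref{gauss} this gives
\[
\overline\EE\log\Bigl(1+Q\frac{Z(\nu_n)}{Z(\mu_n)}\Bigr)\le2C+\wt\EE_{s_0}\log\Bigl(1+Q\frac{\wt Z(\nu_n)}{\wt Z(\mu_n)}\Bigr)=2C+o(1).
\]
Hence, for every $x>0$,
\[
\limsup_{n\to\infty}\overline\PP\bigl(Z(\nu_n)>xZ(\mu_n)\bigr)\le\frac{2C}{\log(1+Qx)}.
\]
The constant $C$ does not depend on $Q$, so $Z(\nu_n)/Z(\mu_n)\to0$ in $\overline\PP$-probability.

With $x_i=v_i(\sigma_0)/\beta_k-1=O(n^{-1/2})$ for $i\in B_k$, we have
\[
\overline\EE\,(d\PP_{s_0}/d\overline\PP)^2=\prod_i(1-x_i^2)^{-1/2}=O(1).
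\]
By the Cauchy--Schwarz inequality the convergence also holds in $\PP_{s_0}$-probability. Since $\Pi_n(\mathcal A^c)\le\Pi_n(\G_n(s_0)^c)+Z(\nu_n)/Z(\mu_n)$, Lemma~\ref{local} yields \eqref{doobA}.

Now fix $\delta\in(0,1)$. The set of $s\in\Lip$ for which $\sigma'$ lies in a given closed $L_2$-ball is closed. By separability, $\Lip$ is therefore a countable union of Borel sets $\mathcal A$ such that $\|\Delta'\|_2\le\delta$ for all $s,s_0\in\mathcal A$. Take $I\asymp(\delta^2n)^{1/3}$. By \eqref{doobA} and Lemma~\ref{local}, for almost every $s_0\in\Lip$ the posterior concentrates on coefficients with
\[
2\kappa\|s-s_0\|_2\le\|P_I\Delta\|_2+\frac{\|\Delta'\|_2}I\lesssim\sqrt{\frac In}+\frac\delta I\lesssim\delta^{1/3}n^{-1/3}.
\]
Letting $1/\delta$ and $M$ run through the integers greater than one completes the proof.
\end{proof}

\appendix
\section*{Appendix}

Lemmas~\ref{alias} and~\ref{selection} use the notation of Section~\ref{proof1}.

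\begin{lemma}
\label{alias}
\begin{enumerate}[(a)]
\item Let $N\ge R$ and $\ell\le1/(4R)$, let $G$ be bounded and supported in $[\ell,2\ell]$, and let $c_1,\ldots,c_{R-1}\in[0,R]$. There is a smooth $H$ supported in $[\ell/2,3\ell]$ that equals $c_jG$ on the grid $\{i/(N+j)\}$ for each $j$. It satisfies $\|H'\|_\infty\le CRN\|G\|_\infty/\ell$ with an absolute constant $C$.
\item Given a regular $\sigma$, finitely many sample sizes and $\delta>0$, there is a regular $\sigma^*$ with $d(\sigma^*)\le\delta$ that has the cell averages of $\sigma$ at all these sample sizes.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $x=i/(N+j)\in[\ell,2\ell]$ and $j'\ne j$. Then $(N+j')x=i+(j'-j)x$ and $\ell\le|j'-j|x\le1/2$. So $x$ is at distance at least $\ell/(2N)$ from the other grids, and also from the other points of its own grid. Place at each such $x$ a smooth bump of radius $\ell/(4N)$ and height $c_jG(x)$. The bumps have disjoint interiors, and their sum is the required $H$.

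(b) Consider a cell of the common refinement of the grids. Split it into two intervals $E_+$ and $E_-$ with $\int_{E_+}(\K^2-\sigma)=\int_{E_-}(\sigma-\kappa^2)$. On the cell put
\[
\sigma^*=\sigma+\psi_+(\K^2-\sigma)-\psi_-(\sigma-\kappa^2),
\]
where $\psi_\pm$ are smooth, take values in $[0,1)$, are supported in the interior of $E_\pm$, and are close to $1_{E_\pm}$ in $L_2$. Multiplying one of them by a factor at most one, and close to one, makes the integrals of $\sigma^*$ and $\sigma$ over the cell equal.
\end{proof}

\begin{lemma}
\label{selection}
There is $\Lambda=\Lambda(k,\kappa,\K)$ such that the following holds at stage $k$ for all large $N$. For each $\sigma_0\in\mathcal C_k$ there is a non-random $j_0\in\{1,\ldots,R-1\}$ such that, for $n=N+j_0$ and with $\PP_{s_0}$-probability at least $1-2^{-k}$,
\[
\sum_{b\in\Old}\frac{p_b}R\sum_{j=1}^RL_n(b+jg)\le\sum_{b\notin\Old}p_bL_n(b)+\frac2R\sum_{b\in\Old}p_b\sum_{j=j_0}^{j_0+1}L_n(b+jg).
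\]
\end{lemma}

\begin{proof}
Put $\lambda=\langle g,\sigma_0\rangle/\|g\|_2^2$. Choose $j_0$ so that $[j_0,j_0+1]$ contains the point of $[1,R]$ nearest to $\lambda$. Let $\delta=\kappa^2/(16R^2)$. All limits below are for $N\to\infty$ and are uniform in $\sigma_0\in\mathcal C_k$.

Suppose first that $b\in\Old$ and $\|b-\sigma_0\|_\infty\le\delta$. Write $\gamma_i$ for the cell averages of $g$, and put $\Lambda_n=n\|g\|_2^2\to\Lambda$. We have $\sum\gamma_i=0$, and by \eqref{gsize}
\[
\sum\gamma_i^2=\Lambda_n+o(1),\qquad
\Bigl|\sum\gamma_iv_i(\sigma_0)-\lambda\Lambda_n\Bigr|\le\|g'\|_\infty\,k\,\omega(1/n)=o(1).
\]
On the cells that meet the support of $g$, the function $b$ equals $b(0)$. Taylor's formula gives, for $1\le j\le R$,
\begin{align*}
4b(0)^2\log\frac{L_n(b+jg)}{L_n(b)}
&=2j\sum\gamma_iT_i-j^2\sum\gamma_i^2\Bigl(\frac{2T_i}{b(0)}-1\Bigr)+o_\PP(1)\\
&=\Lambda_n(2j\lambda-j^2+\rho_j),
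\end{align*}
where
\[
|\rho_j|\le\frac{2R}{\Lambda}\Bigl|\sum\gamma_i(T_i-v_i(\sigma_0))\Bigr|+\frac18+o_\PP(1).
\]
The last sum does not depend on $b$, and it has variance at most $2\K^4\Lambda+o(1)$. If $\Lambda$ is large, then with probability at least $1-2^{-k-1}$ we have $|\rho_j|\le1/4$ for all $j$ and all such $b$.

For $j\notin\{j_0,j_0+1\}$, the number $(j-\lambda)^2$ exceeds the smaller of $(j_0-\lambda)^2$ and $(j_0+1-\lambda)^2$ by at least one. So $L_n(b+jg)$ is at most $e^{-\Lambda_n/(8\K^4)}$ times the larger of the likelihoods at $j_0$ and $j_0+1$. For large $\Lambda$ this factor is at most $1/R$. The contribution of these $b$ is then bounded by the second term in the assertion.

Suppose next that $b\in\Old$ and $\|b-\sigma_0\|_\infty>\delta$. The family $\Old\cup\mathcal C_k$ is equicontinuous, so $n^{-1}\sum(v_i(b+jg)-v_i(\sigma_0))^2$ stays bounded away from zero. For any $\sigma$ with values in $[\kappa^2,\K^2]$, the variable $n^{-1}\log(L_n(\sigma_0)/L_n(\sigma))$ has variance $O(1/n)$ and mean of exact order $n^{-1}\sum(v_i(\sigma)-v_i(\sigma_0))^2$.

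Only finitely many initial particles have been split so far. We can therefore fix $r\ge k$, as large as we like and independent of $N$, such that all initial particles from $\mathcal N_r$ are unsplit and outside $\Old$. One of them, $b^*$, is within $2^{-r}$ of $\sigma_0$. If $r$ is large, Chebyshev's inequality gives $L_n(b+jg)\le e^{-cn}L_n(b^*)$ for all these $b$ and all $j$, with probability tending to one and some $c>0$. Their total contribution is then at most $p_{b^*}L_n(b^*)$ for large $N$.
\end{proof}

The remaining lemmas use the notation of Section~\ref{proof2}. We need the following consequence of Gaussian hypercontractivity \citep[Chapter~5]{janson}. If $Y$ is a polynomial of bounded degree in independent normal variables, then $\EE|Y-\EE Y|^p\le C_p(\operatorname{Var}Y)^{p/2}$ for all $p\ge2$. In particular,
\begin{equation}
\label{hyper}
|Y-\EE Y|\le n^{0.01}(\operatorname{Var}Y)^{1/2}\quad\text{with probability }1-O(n^{-6}).
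\end{equation}

\begin{lemma}
\label{local}
For $\Pi$-almost every $s_0\in\Lip$, the posterior mass of the set of $s\in\G_n(s_0)$ that satisfy $\|P_I\Delta\|_2\le C_0\sqrt{I/n}$ for all $n^{1/4}\le I\le J$ tends to one in $\PP_{s_0}$-probability.
\end{lemma}

\begin{proof}
Let $I$ range over the powers of two in $[n^{1/4},J]$. The quantity $\Theta_I(s)=\|(1-P_{I/2})A_Iv\|_2^2$ is the average of $I/2$ squares $(\sum_ic_{ik}v_i)^2$. The vectors $c_{\cdot k}$ have disjoint supports, and $\sum_ic_{ik}^2\lesssim I/n$. Let $\widehat\Theta_I$ be the average of
\[
\Bigl(\sum_ic_{ik}T_i\Bigr)^2-\frac23\sum_ic_{ik}^2T_i^2.
\]
Since $\operatorname{Var}T_i=\frac23\EE T_i^2$, it has mean $\Theta_I(s)$ under $\PP_s$. By independence its variance is $O(\Theta_I(s)/n+I/n^2)$. Put also
\[
\widehat a_k=\frac1{3m_k}\sum_{i\in B_k}T_i^2-(A_JT)_k^2.
\]
These variables are independent, with means $a_k+O(n^{-1/2})$ and variances $O(n^{-1/2})$.

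Call $T$ \emph{typical} for $s$ if, for all $I$,
\begin{gather*}
\|A_I(T-v)\|_{12}\le C\sqrt{I/n},\qquad\|A_J(T-v)\|_\infty\le Cn^{-1/4}\sqrt{\log n},\\
|\widehat\Theta_I-\Theta_I(s)|\le\tfrac12\Theta_I(s)+Cn^{-0.99}\sqrt I,\\
|\langle\widehat a-a,1\rangle|\le Cn^{-0.49},\qquad\|\widehat a-a\|_\infty\le Cn^{-0.24}.
\end{gather*}
For a suitable $C$ this has $\PP_s$-probability $1-O(n^{-2})$, uniformly in $s\in\mathcal Y$. The second bound follows from Bernstein's inequality and the others from \eqref{hyper}. For the first, note that $\|A_I(T-v)\|_{12}^{12}$ is an average of $I$ independent terms with mean and standard deviation $O((I/n)^6)$.

Draw $s_0$ from $\Pi$, then $T$ from $\PP_{s_0}$, and then $s$ from the posterior. The pairs $(s_0,T)$ and $(s,T)$ have the same law. So $T$ is typical for both, except with probability $O(n^{-2})$. This is summable, so the conditional probability of the exception given $s_0$ tends to zero for almost every $s_0$.

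It remains to prove the asserted bounds when $s_0\in\Lip$ and $T$ is typical for both $s$ and $s_0$. The bounds on $a(s)$ follow from $a(s_0)=O(1/n)$. Since $\|A_Iv-P_I\sigma\|_\infty\lesssim I/n$, we also have
\[
\|P_I\Delta\|_{12}\lesssim\sqrt{I/n},\qquad\|P_J\Delta\|_\infty\lesssim n^{-1/4}\sqrt{\log n}.
\]
Moreover $\Theta_I(s_0)\lesssim I^{-2}$ and $I/n\lesssim1/I$. Hence $h_I=(P_I-P_{I/2})\Delta$ satisfies $\|h_I\|_2\lesssim I^{-1}+n^{-0.495}I^{1/4}$, and H\"older's inequality gives
\[
\|h_I\|_4\le\|h_I\|_2^{2/5}\|h_I\|_{12}^{3/5}\lesssim n^{-3/10}I^{-1/10}+n^{-0.498}I^{2/5}.
\]
Summing over $J_0<I\le J_1$ and adding $P_{J_0}\Delta$, we get $\|P_{J_1}\Delta\|_4\lesssim n^{-1/3}$.

The remainder $h=(P_J-P_{J_1})\Delta$ has $\|h\|_2\lesssim n^{-0.37}$. Therefore
\[
\|h\|_{8/3}\le\|h\|_2^{3/4}\|h\|_\infty^{1/4}\lesssim n^{-0.34}\log n,\qquad
\|h\|_4\le\|h\|_2^{1/2}\|h\|_\infty^{1/2}\lesssim n^{-0.31}\log n.
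\]
This proves \eqref{Gn}.
\end{proof}

\begin{lemma}
\label{gauss}
Let $\mu,\nu,\mu_n,\nu_n$ be as in the proof of Theorem~\ref{positive}. For $\mu$-almost every $s_0$ we have $\mu_n\ne0$ for all large $n$, and for every $Q>0$
\[
\wt\EE_{s_0}\log\bigl(1+Q\wt Z(\nu_n)/\wt Z(\mu_n)\bigr)\to0.
\]
\end{lemma}

\begin{proof}
Put $\rho_n=\wt Z(\nu)/\wt Z(\mu)$ and $\pi_n=\wt Z(\mu_n)/\wt Z(\mu)$. The logarithm is at most $\log(1+Q\rho_n)+\log(1/\pi_n)$. We work under the joint law in which $s_0$ is drawn from $\mu/\mu(\mathcal A)$ and then generates the auxiliary observations.

By sufficiency, $\rho_n$ is the density of the $\nu$-mixture of the laws of $(\wt Y_1,\ldots,\wt Y_n)$ with respect to the $\mu$-mixture. It is thus a non-negative martingale. At each dyadic point, \eqref{aux} converges almost surely to the primitive of $F(s)$, so the full sequence determines $F(s)$. The set $F(\mathcal A)$ is Borel, because $F$ is continuous and injective on the compact set $\Lip$, and it is disjoint from $F(\mathcal Y\setminus\mathcal A)$. The two mixtures for the full sequence are therefore singular, and $\rho_n\to0$ almost surely.

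The maximal inequality shows that $\sup_n\log(1+Q\rho_n)$ is integrable. By Fubini's theorem and dominated convergence, $\wt\EE_{s_0}\log(1+Q\rho_n)\to0$ for almost every $s_0$. The null set can be chosen common to all integers $Q$, and hence to all $Q$.

Next, $\pi_n$ is the posterior mass of $\G_n(s_0)$ in the auxiliary experiment, for the prior $\mu/\mu(\mathcal A)$. The coordinates of $P_{J_0}(\wt Y_n-\log\sigma_0)$ are centred normal with variance $O(n^{-2/3})$, and only neighbouring ones are correlated. By \eqref{hyper}, this vector has $L_4$-norm $O(n^{-1/3})$ with probability $1-O(n^{-6})$. The same holds with a posterior draw $s$ in place of $s_0$, and then $\|\Delta\|_4\lesssim n^{-1/3}$. For $s\in\Lip$ this implies $s\in\G_n(s_0)$, because $a=O(1/n)$ and $\|\Delta\|_\infty\lesssim\|\Delta\|_4^{4/5}$. Hence $\EE(1-\pi_n)=O(n^{-6})$.

Partition $\Lip$ into at most $e^{Cn}$ Borel sets of $L_\infty$-diameter at most $n^{-1/3}$. Then $\pi_n$ is at least the posterior mass of the piece containing $s_0$. Conditioning on the data gives $\PP(\pi_n\le x)\le xe^{Cn}$, and so $\EE\log^2\pi_n\lesssim n^2$. It follows that
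\[
\EE\log(1/\pi_n)\le2\EE(1-\pi_n)+Cn\,\PP(\pi_n<1/2)^{1/2}=O(n^{-2}).
\]
This is summable, so $\wt\EE_{s_0}\log(1/\pi_n)\to0$ for almost every $s_0$. In particular $\mu_n\ne0$ for large $n$.
\end{proof}

\begin{lemma}
\label{comparison}
There is a constant $C$ such that the following holds for all large $n$, all $s_0\in\Lip$ and all finite measures $\pi\ne0$ on $\G_n(s_0)$.
\begin{enumerate}[(a)]
\item $\Phi(\pi)\le\wt\Phi(\pi)+C$.
\item If $\pi$ is concentrated on $\Lip$, then also $\Phi(\pi)\ge\wt\Phi(\pi)-C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Products and quotients of vectors are taken coordinatewise.

\emph{Step 1: reduction to block sums.}
Put $S_k=\beta_k^{-1}\sum_{i\in B_k}T_i$. Under $\overline\PP$ these are independent $\chi^2_{m_k}$ variables. Under $\PP_s$ we have $S_k=(1+y_k)\sum_{B_k}\xi_i^2$, where
\[
y_k=\gamma_k+\zeta_k,\qquad\gamma=\frac{A_Jv}\beta-1,\qquad
\zeta_k=\frac{\sum_{B_k}(v_i-(A_Jv)_k)\xi_i^2}{\beta_k\sum_{B_k}\xi_i^2}.
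\]
The numbers $1+y_k$ lie in $[\kappa^2/\K^2,\K^2/\kappa^2]$. The length and the direction of a standard normal vector are independent, so $\zeta_k$ is independent of $\sum_{B_k}\xi_i^2$. This and hypercontractivity give
\begin{equation}
\label{zeta}
\EE\zeta_k=0,\qquad\EE|\zeta_k|^p\le C_p(a_k/m_k)^{p/2}\quad(p\ge2).
\end{equation}

Let $\pi^*$ be the measure on pairs $(s,\zeta)$ obtained from $\pi$ and this conditional law of $\zeta$. Put
\[
h_k(x)=-\frac{m_k}2\log(1+x)+\frac{S_kx}{2(1+x)},\qquad f=f(s)=P_J(F(s)-\log\sigma_0).
\]
From now on $S$ has its law under $\overline\PP$. Let $\Gamma$ be an independent centred Gaussian process, linear in $f(s)$, with covariance
\[
c(s,s')=\tfrac n2\langle f(s),(1+D)^{-1}f(s')\rangle.
\]
For $0\le t\le1$ define
\begin{gather*}
H_t(s,\zeta)=\sum_kh_k(\sqrt t\,y_k)+\sqrt{1-t}\,\Gamma(s)-\frac{1-t}2c(s,s),\\
\Psi(t)=\EE\log\int e^{H_t}\,d\pi^*.
\end{gather*}
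Then $\Psi(0)=\wt\Phi(\pi)$. Also $\int e^{H_1}d\pi^*=\overline\EE(Z(\pi)\mid S)$, so $\Phi(\pi)\le\Psi(1)$ by Jensen's inequality.

For (b) we use the same definitions with $\zeta$ replaced by zero, for which \eqref{zeta} still holds. The function $T\mapsto\log Z(\pi)$ is convex. So $\Phi(\pi)$ can only decrease if each $T_i$, $i\in B_k$, is replaced by $\overline\EE(T_i\mid S)=\beta_kS_k/m_k$. After that, replacing each $v_i$ by its block average changes the log-likelihood by $O(\sum_k(m_k+S_k)a_k)$, since the linear terms cancel. On $\Lip$ we have $a_k\lesssim1/n$, and therefore $\Phi(\pi)\ge\Psi(1)-C$.

The function $\Psi$ is continuous on $[0,1]$. It thus suffices to show that, on $(0,1)$, we have $\Psi'\le C$ in case (a) and $\Psi'\ge-C$ in case (b).

\emph{Step 2: the derivative.}
Let $[\,\cdot\,]$ denote the average under the probability measure proportional to $e^{H_t}d\pi^*$. Put
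\[
u=\Bigl[\frac y{1+\sqrt t\,y}\Bigr],\qquad\phi=(1+D)^{-1}[f],\qquad w_k=\frac{JS_k}n.
\]
Since $y$ and $f$ are bounded, we may differentiate under the integrals and integrate by parts. With $Y_k=y_k/(1+\sqrt t\,y_k)$ we have
\[
\partial_th_k(\sqrt t\,y_k)=\frac{(S_k-m_k)Y_k}{4\sqrt t}-\frac{S_kY_k^2}4,\qquad
\frac{\partial u_k}{\partial S_k}=\frac{\sqrt t}2\bigl([Y_k^2]-u_k^2\bigr).
\]
The chi-square identity $\EE(S_k-m_k)u_k=2\EE\,S_k\,\partial u_k/\partial S_k$ shows that the $k$th block contributes $-\frac14\EE S_ku_k^2$ to $\Psi'(t)$. By Gaussian integration by parts, the last two terms of $H_t$ contribute $\frac n4\EE\langle[f],\phi\rangle$. Hence
\begin{equation}
\label{derivative}
\Psi'(t)=-\tfrac14\EE\mathcal D,\qquad\mathcal D=n\langle w,u^2\rangle-n\langle[f],\phi\rangle.
\end{equation}

Let $\tau=n^{1/4}\sqrt{\log n}$. By Bernstein's inequality, the event $\max_k|S_k-m_k|\le C\tau$ has probability at least $1-n^{-2}$. As $|\mathcal D|\lesssim n+\sum S_k$, its complement contributes $O(1)$ to $\EE\mathcal D$. We work on this event from now on. There $w=1+O(n^{-1/4}\sqrt{\log n})$.

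\emph{Step 3: comparison of $u$ and $[f]$.}
Put $q=P_J((\wt\sigma-\sigma_0)^2)+1/n$. By \eqref{surrogate},
\[
\|q\|_{4/3}\lesssim n^{-2/3},\qquad\|q\|_2\lesssim n^{-3/5},\qquad|P_J\Delta|\le\sqrt q.
\]
Since $\sigma_0=\beta+O(n^{-1/2})$, expanding the logarithm gives
\begin{equation}
\label{fexp}
f=P_J\Delta/\beta+O(q).
\end{equation}
Let $E_k$ be the integral of $\Delta$ from $\lfloor kn/J\rfloor/n$ to $k/J$. Then $E_k=O(1/n)$, $E_0=E_J=0$, and
\[
(Jm_k/n)\,\beta_k\gamma_k=(P_J\Delta)_k+J(E_{k-1}-E_k).
\]
Here $Jm_k/n=1+O(n^{-1/2})$. With $\eta_k=JE_k/\sigma_0(k/J)=O(n^{-1/2})$ we obtain
\begin{equation}
\label{gexp}
\gamma_k=f_k+\eta_{k-1}-\eta_k+O(q_k),\qquad\gamma_k^2\lesssim q_k.
\end{equation}

Under $[\,\cdot\mid s]$, the variable $\zeta_k$ has its original law reweighted by $e^{\lambda(\zeta_k)}$, where
\[
\lambda(x)=h_k(\sqrt t(\gamma_k+x))-h_k(\sqrt t\,\gamma_k).
\]
We have $h_k'(x)=(S_k-m_k-m_kx)/(2(1+x)^2)$, and $|S_k-m_k|+m_k|\gamma_k|\lesssim\tau$ by \eqref{Gn}. Hence $|\lambda(x)|\lesssim\tau|x|$ for $|x|\le1/\tau$. On the whole range of $\zeta_k$, for some $c_1>0$,
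\[
\lambda(x)\le C\tau\sqrt t\,|x|-c_1m_ktx^2\lesssim\log n.
\]
By \eqref{zeta} and \eqref{Gn}, the event $|\zeta_k|>1/\tau$ has probability at most $C_p(a_k\log n)^{p/2}$ under the original law. This is smaller than any power of $n$. The normalising constant of the reweighted law is therefore bounded away from zero. Using $\EE\zeta_k=0$, we get
\[
\bigl|[\zeta_k\mid s]\bigr|+[\zeta_k^2\mid s]\lesssim\tau a_k/m_k+1/n.
\]

Now $Y_k=\gamma_k+\zeta_k+O(\gamma_k^2+\zeta_k^2)$. Combining this with \eqref{gexp} gives
\[
u=[f]+e+r,\qquad e_k=[\eta_{k-1}]-[\eta_k],\qquad|r|\lesssim\bigl[q+n^{-1/4}\sqrt{\log n}\;a\bigr].
\]
Interpolation in \eqref{Gn} yields $\|a\|_{4/3}\lesssim n^{-0.4275}$ and $\|a\|_2\lesssim n^{-0.365}$. Consequently
\begin{equation}
\label{rbound}
\|r\|_{4/3}\lesssim n^{-2/3},\qquad\|r\|_2\lesssim n^{-3/5}.
\end{equation}

\emph{Step 4: bounds on $\phi$.}
Put $\alpha^2=n\langle\phi,D\phi\rangle$. We claim that
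\begin{equation}
\label{phibound}
\begin{gathered}
\|\phi\|_2\lesssim n^{-1/3},\qquad\|\phi\|_4\lesssim n^{-3/10},\qquad\|P_{J_1}\phi\|_4\lesssim n^{-1/3},\\
\|\phi-P_I\phi\|_2\lesssim\alpha/I\quad(I\le J).
\end{gathered}
\end{equation}
The matrix $(1+D)^{-1}$ is doubly stochastic and $|f|\lesssim\sqrt q$. This gives the first two bounds. The last one is the discrete Poincar\'e inequality on runs of $J/I$ coordinates.

For the third bound write $\phi=[f]-D\phi$. By \eqref{fexp},
\[
\|P_{J_1}f\|_4\lesssim\|P_{J_1}\Delta\|_4+J_1^{-1}+J_1^{1/4}\|q\|_2\lesssim n^{-1/3}.
\]
The sum of $D\phi$ over a run of coordinates telescopes to at most four values of $\phi$ at the ends of the run. Hence $\|P_{J_1}D\phi\|_4\lesssim(J_1/J)^{3/4}\|\phi\|_4\lesssim n^{-3/8}$, which proves the claim.

\emph{Step 5: completing the square.}
Since $[f]=\phi+D\phi$, we have the identity
\begin{equation}
\label{square}
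\mathcal D=n\langle w,(u-\phi/w)^2\rangle+\alpha^2+2n\langle e+r,\phi\rangle+n\langle1-1/w,\phi^2\rangle.
\end{equation}
Summation by parts, with $\eta_0=\eta_J=0$ and $\eta_k=O(n^{-1/2})$, gives $n|\langle e,\phi\rangle|\lesssim\alpha$. By \eqref{rbound} and \eqref{phibound},
\[
n|\langle r,\phi\rangle|\le n\|r\|_{4/3}\|P_{J_1}\phi\|_4+n\|r\|_2\|\phi-P_{J_1}\phi\|_2\lesssim1+\alpha.
\]

For the last term of \eqref{square} put $z_k=J(S_k-m_k)/n$. Then $1-1/w=z+O(n^{-1/2}\log n)$, and the remainder contributes $O(n^{-1/6}\log n)$. Write
\[
\phi^2=(P_{J_0}\phi)^2+\sum_{J_0<I\le J}(P_I\phi-P_{I/2}\phi)(P_I\phi+P_{I/2}\phi).
\]
Let $c_I=n^{-1/3}$ for $I\le J_1$ and $c_I=n^{-3/10}$ for $I>J_1$. H\"older's inequality and \eqref{phibound} give
\[
n|\langle z,\phi^2\rangle|\lesssim(1+\alpha)\,\Xi,\qquad
\Xi=1+n^{1/3}\|P_{J_0}z\|_2+\sum_{J_0<I\le J}\frac{nc_I}I\|P_Iz\|_4.
\]
Each coordinate of $P_Iz$ is $I/n$ times a centred chi-square variable with $O(n/I)$ degrees of freedom. So $\EE\|P_Iz\|_4^4\lesssim(I/n)^2$, and
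\[
(\EE\,\Xi^2)^{1/2}\lesssim1+\sum_{J_0<I\le J}c_I\sqrt{n/I}\lesssim1+n^{-1/3}\sqrt{n/J_0}+n^{-3/10}\sqrt{n/J_1}\lesssim1.
\]
We have shown that
\begin{equation}
\label{final}
\mathcal D=n\langle w,(u-\phi/w)^2\rangle+\alpha^2+O\bigl((1+\alpha)\,\Xi\bigr).
\end{equation}
Minimising over $\alpha$ gives $\mathcal D\ge-C\,\Xi^2$. By \eqref{derivative} we get $\Psi'\le C$, which proves (a).

In case (b), neighbouring coordinates of $f$ differ by $O(n^{-1/2})$. Hence $\alpha^2\le n\langle[f],D[f]\rangle\lesssim1$. In the decomposition
\[
u-\phi/w=D\phi+e+r+(1-1/w)\phi
\]
each of the four terms then has $L_2$-norm $O(n^{-1/2})$. So \eqref{final} gives $\mathcal D\lesssim\Xi$. Thus $\Psi'\ge-C$, which proves (b).
\end{proof}

\end{document}
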